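# One Honest Copy Suffices: Public-Coin Byzantine-Resilient Gradient Coding for General Data Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resilient gradient codes for general data assignments require the *total* number of malicious workers to be smaller than the replication factor $\rho$. We show that it suffices for every sample to have one honest holder, however many workers are malicious. For every data assignment, we construct an interactive scheme that recovers the exact full gradient with probability $1-\varepsilon$. It uses only public randomness and tolerates a computationally unbounded adversary that sees everything except future coins. With $f$ malicious workers, it needs at most $f$ local computations and $f+1$ attempts. In each attempt, a worker sends one gradient vector and a number of bits polynomial in $\rho$ and polylogarithmic in all other parameters. The error probability cannot be removed. We give regular assignments with $n$ workers, $\rho=k^2+1$ and $p=(n/\rho)^k$ samples on which every zero-error scheme with this resilience, linear or not, must download or compute as many symbols as all $p$ partial gradients contain.

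## I. Introduction

In distributed gradient descent, a *main node* assigns data samples to *workers* and adds up the gradients they return. A single malicious worker can change this sum arbitrarily [1]. Gradient coding [2] adds redundancy by replicating the samples, and DRACO [3] uses replication $2s+1$ to recover the exact gradient when $s$ workers are malicious.

Hofmeister et al. [4] reduce the replication to $s+u$, for any $u\ge1$, by letting the main node question the workers and compute $\lfloor s/u\rfloor$ partial gradients itself. Their scheme uses fractional repetition, in which workers with identical data are compared directly. Jain et al. [5] extend the approach to all regular data assignments by comparing groups of workers through a Reed–Solomon code. Wüllner et al. [6] reach $\lfloor s/u\rfloor$ local computations for these assignments as well. Rajesh et al. [7] study how the number of local computations depends on the assignment, using communication linear in the number of samples.

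The step from fractional repetition to general assignments loses resilience. Under fractional repetition, the groups can be treated separately, so one honest worker per group is enough and most workers may be malicious. In contrast, [5] and [6] rely on a code of minimum distance $\rho$. In the scheme of [5], *any* $\rho$ workers can add a minimum-weight codeword and change the result unnoticed, even if no two of them share a sample. Hence, tolerating a constant fraction of faulty workers in this way takes replication linear in the number of workers, even when the faults are random. The other known option is to compare the workers sample by sample, at a cost linear in the size of the dataset.

In this work, we determine whether this loss is inherent. The answer depends on whether a small error probability is allowed.

- With public coins, one honest holder per sample suffices for **every** data assignment. The overhead per worker and attempt is polynomial in $\rho$ and polylogarithmic in the other parameters (Theorem 1). The condition cannot be weakened: if all holders of a sample lie consistently, only computing that sample locally reveals it.
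- With zero error, there are assignments on which coding and interaction give no saving over downloading every partial gradient once (Theorem 2).

In the terminology of [8], Theorem 1 handles every adversary structure that leaves each sample an honest holder. It needs no computational assumptions and, unlike authentication with a secret-shared key [9], no secrets.

Several ingredients come from earlier work. Our folding step is the sumcheck technique [10], applied to an arbitrary truth table as in [11]. Forcing a cheater to make many false claims and then subsampling the claims is an idea from batch verification [12]. The elimination tournament follows [4]–[6]. The assignment in Theorem 2 is modeled on the set systems behind lower bounds for monotone formulas and span programs [13]–[15]. The main new ingredient is a way to make false claims multiply when no party holds all the data and the honest parties are unknown. For the converse, we add a replay argument that covers nonlinear and interactive schemes.

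## II. Problem Setting

*Notation:* We write $[a]=\{1,\dots,a\}$. Vectors of gradient values are bold, and sets are calligraphic. Logarithms are binary unless indicated otherwise. Proofs that are omitted from the main text are in the appendix.

We consider one iteration of gradient descent with $n\ge2$ workers and $p\ge4$ samples. Sample $i$ has a *partial gradient* $\mathbf g_i\in\mathbb F^d$, where $\mathbb F$ is a finite field of size $q$. The main node wants the *full gradient* $\mathbf g=\sum_{i\in[p]}\mathbf g_i$.

A publicly known data assignment gives sample $i$ to a set $\mathcal H_i\subseteq[n]$ of *holders*, who compute $\mathbf g_i$. The replication factor is $\rho=\max_i|\mathcal H_i|$. The assignment is *regular* if all $\mathcal H_i$ have size $\rho$.

**Definition 1 (Admissible sets).** A set $\mathcal S\subseteq[n]$ of malicious workers is *$u$-admissible* if $|\mathcal H_i\setminus\mathcal S|\ge u$ for all $i\in[p]$. We write $f=|\mathcal S|$.

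For a regular assignment with $\rho=s+u$, this allows $s$ malicious workers *among the holders of each sample*. The model of [5], [6] is the special case $f\le s$.

**Definition 2 (Schemes).** A scheme proceeds in rounds. In each round, the main node sends requests, which fix the lengths of the responses. An honest worker responds with a function of the requests so far and its own partial gradients. The main node may also compute partial gradients locally. At the end, it outputs a vector in $\mathbb F^d$.

- A scheme is *public-coin* if every random choice of the main node is announced as soon as it is made.
- A scheme is *zero-error* if it outputs $\mathbf g$ for all partial gradients, all coin outcomes, and every behavior of every $u$-admissible set.

The adversary is computationally unbounded. It knows all partial gradients, all messages, and all coins drawn so far. It may corrupt workers during the execution, as long as the final set $\mathcal S$ is $u$-admissible. A missing response is read as zero.

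As in [4], [5], the figures of merit are the replication factor, the number $c$ of **local computations**, and the **communication overhead** $\kappa$ beyond the $d$-dimensional initial responses. We count $\kappa$ per worker and in both directions.

## III. Scheme Construction for Arbitrary Assignments

The scheme consists of *attempts*. In each attempt, the main node collects an estimate of $\mathbf g$ and verifies it. If the verification fails, it eliminates a malicious worker and starts a new attempt.

We first illustrate the verification with four workers and four samples, whose holders are $(1,2)$, $(2,3)$, $(3,4)$ and $(1,4)$. The set $\{1,3\}$ is $1$-admissible, although it has $\rho=2$ elements. Suppose that the estimate is wrong.

The main node splits the claimed sum according to the first holder of each sample and asks that holder for its part. The error must appear in a part reported by worker 1 or 3. The main node merges the parts into random buckets and splits each bucket according to the second holder. Again, the error must be carried by worker 1 or 3. The adversary now has two options.

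- It can keep the error in one piece. The error then moves like a sample whose holders are both malicious. No such sample exists, and an algebraic *tag* detects this.
- It can divide the error, which increases the number of false claims.

The main node repeats this procedure and discards a random quarter of the buckets each time. A real sample is never duplicated, so all samples are gone after $O(\log p)$ repetitions. False claims multiply faster than they are discarded. In the end, the adversary is left with a nonzero claim for an empty sum.

**Theorem 1.** *Consider any data assignment with replication factor $\rho$, and let $u\ge1$ and $0<\varepsilon\le1/2$. Against every adversary whose $f$ malicious workers form a $u$-admissible set, the public-coin scheme below has the following properties.*

1. *It outputs $\mathbf g$ with probability at least $1-\varepsilon$, and always if $f=0$.*
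2. *It uses $c\le\lfloor f/u\rfloor$ local computations and at most $f+1$ attempts.*
3. *In each attempt, every worker sends at most one initial response from $\mathbb F^d$. The attempt has $O(\rho\log n\,\log p\,\log(n/\varepsilon))$ rounds and an overhead per worker of*
$$\kappa=O\big(\rho^2\log n\,(\log p\,\log\log p)^2\log(n/\varepsilon)\big)$$
*symbols, each of $O(\rho\log n+\log(qd)+\log\log p)$ bits.*

The scheme does not need to know $f$. Its parameters are $\nu=\lceil\log n\rceil$, $m=\rho\nu$, and
$$R_1=\lceil\log_{4/3}(8p)\rceil,\qquad N=\lceil4\ln(8R_1)\rceil,\qquad R_0=\lceil\log N\rceil,$$
$$R=R_0+R_1,\qquad M=16\rho RN^2 .$$
It works over the smallest extension field $\mathbb K$ of $\mathbb F$ with
$$|\mathbb K|\ge8\big(d+R\rho nM^2+RmnM2^m\big).\tag{1}$$
All coins are fresh, and coins in $\mathbb K$ are uniform.

### A. Initial Responses, Addresses and Tags

A worker is *active* if it has not been eliminated. Honest workers are never eliminated (Lemma 3), so every sample has at least $u$ active honest holders.

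At the start of an attempt, list all active holders of sample $i$ in increasing order as $h_1(i),\dots,h_\rho(i)$. If there are fewer than $\rho$, repeat the last one. Worker $j$ is asked for the initial response $\sum_{i:h_1(i)=j}\mathbf g_i$. The sum of the received responses is the estimate $\widehat{\mathbf g}$.

Let $\langle j\rangle\in\{0,1\}^\nu$ be the binary expansion of $j-1$. The *address* of sample $i$ is the concatenation
$$x(i)=\langle h_1(i)\rangle\cdots\langle h_\rho(i)\rangle\in\{0,1\}^m .$$
We write $x_{>\ell}(i)$ for its last $m-\ell$ bits. Let $t_0:\{0,1\}^m\to\mathbb K$ be the indicator function of the set of addresses. Every address names an honest worker, so
$$t_0(\langle j_1\rangle\cdots\langle j_\rho\rangle)=0\quad\text{whenever } j_1,\dots,j_\rho\in\mathcal S.\tag{2}$$
For coins $r_1,\dots,r_m\in\mathbb K$, define the *tag functions*
$$t_\ell(y)=t_{\ell-1}(0y)+r_\ell\,t_{\ell-1}(1y),\qquad y\in\{0,1\}^{m-\ell}.\tag{3}$$
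The last one, $t_m$, is a single field element. Each $t_\ell$ has at most $p$ nonzero values, so all parties can compute it efficiently.

During the verification, each sample has a scalar fingerprint $\gamma_i\in\mathbb K$ and a public weight $w_i\in\mathbb K$. The *mass* of a set $\mathcal B$ of samples and its *moment at level $\ell$* are
$$\mu(\mathcal B)=\sum_{i\in\mathcal B}w_i\gamma_i,\qquad \varphi_\ell(\mathcal B)=\sum_{i\in\mathcal B}w_i\gamma_i\,t_\ell(x_{>\ell}(i)).$$
By construction,
$$\varphi_0(\mathcal B)=\mu(\mathcal B),\qquad \varphi_m(\mathcal B)=t_m\,\mu(\mathcal B).\tag{4}$$

### B. Verification of the Estimate

A *run* of the verification keeps the *live* samples in $M$ buckets. The main node holds a claimed mass for each bucket.

*Start.* The main node draws $\xi\in\mathbb K$, which defines $\gamma_i=(1,\xi,\dots,\xi^{d-1})\,\mathbf g_i$. All samples are live, have weight $1$, and lie in bucket $1$. The claimed mass of this bucket is $(1,\xi,\dots,\xi^{d-1})\,\widehat{\mathbf g}$. All other claimed masses are $0$.

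*Phases.* The run has $R$ phases. Each uses its own coins $r_1,\dots,r_m$ and consists of four steps.

1. **Reset.** The claimed moment of each bucket, at level $0$, is set to its claimed mass.

2. **Stages.** For $a=1,\dots,\rho$:

   - **Split.** For each bucket $b$ and active worker $j$, the *cell* $(b,j)$ consists of the live samples $i$ in bucket $b$ with $h_a(i)=j$. Worker $j$ reports the mass and the moment at level $(a-1)\nu$ of each of its $M$ cells. The main node *checks* that the reports for the cells of each bucket add up to the two claims for that bucket.

   - **Fold.** Do the following for $\ell=(a-1)\nu+1,\dots,a\nu$. Let $\sigma$ be bit number $\ell-(a-1)\nu$ of $\langle j\rangle$. It is the $\ell$-th address bit of every sample in the cell $(b,j)$. For this cell, put
   $$v^{\tau}=\sum_{i\in(b,j)}w_i\gamma_i\,t_{\ell-1}(\tau\,x_{>\ell}(i)),\qquad\tau\in\{0,1\}.$$
   Then $v^\sigma$ is the moment at level $\ell-1$, for which the main node already has a claim. Worker $j$ reports $v^{1-\sigma}$. After all reports have arrived, the main node draws $r_\ell$. By (3), the moment at level $\ell$ is $v^0+r_\ell v^1$, and the main node updates its claim by this formula.

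   - **Merge.** Give the cells distinct numbers $k\in[nM]$. The main node draws $\beta\in\mathbb K$ and a hash function $\pi:[nM]\to[M]$ with $\Pr[\pi(k)=\pi(k')]\le1/M$ for $k\ne k'$. Such a function can be described with $O(\log(nM))$ bits [16]. The samples of cell $k$ move to bucket $\pi(k)$, and their weights are multiplied by $\beta^k$. The claims for bucket $b$ become the sums, over all $k$ with $\pi(k)=b$, of $\beta^k$ times the claims for cell $k$.

3. **Tag check.** The main node *checks* that the claimed moment of each bucket is $t_m$ times its claimed mass.

4. **Drop.** This step is skipped in the first $R_0$ phases. Each bucket is dropped independently with probability $1/4$. The samples of a dropped bucket are no longer live, and its claimed mass is set to $0$.

*End.* The main node *checks* that every bucket without live samples has claimed mass $0$.

By (3) and (4), correct initial responses and reports pass every check. An attempt consists of $L=\lceil\log(n/\varepsilon)\rceil$ consecutive runs. If all checks pass, the main node outputs $\widehat{\mathbf g}$. At the first failed check, it starts the tournament of Section III-D.

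### C. Growth of False Claims

The following lemma is the core of the construction.

**Lemma 1.** *Suppose that $X\ge1$ buckets have an incorrect claimed mass at the start of a phase. Except with probability*
$$\eta=\frac{2\rho N^2}{M}+\frac{\rho nM^2+mnM2^m}{|\mathbb K|},$$
*either a check of this phase fails or at least $\min\{2X,2N\}$ buckets have an incorrect claimed mass after Step 3.*

The first $R_0$ phases therefore raise the number of false claims to at least $N$. From then on, doubling outweighs dropping.

**Lemma 2.** *If $\widehat{\mathbf g}\ne\mathbf g$, a run passes all checks with probability at most $1/2$.*

### D. Elimination Tournament

Every check is a linear identity among quantities that individual workers can compute. A failed check can thus be traced to a single sample by binary search, as in the match tree of [4], [5].

**Lemma 3.** *After a failed check, the main node can eliminate between $1$ and $\rho$ workers, all of them malicious. Each worker sends at most $\lceil\log p\rceil+1$ symbols of $\mathbb K$. At most one local computation is used, and if one is used, at least $u$ workers are eliminated.*

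## IV. Analysis and Discussion

We now show that the error probability in Theorem 1 is needed, and then discuss the figures of merit.

### A. Necessity of an Error Probability

Let $D$ be the total length of all messages from the workers, including initial responses. It is measured in symbols of $\mathbb F$, so a bit counts as $1/\log q$ symbols.

**Theorem 2.** *Let $k\ge2$ and $u\ge1$, and let $Q\ge k(k-1)+u$ be a prime. There is a regular assignment with equal worker loads and*
$$\rho=k(k-1)+u(k+1),\qquad n=\rho Q^k,\qquad p=Q^{k^2}=(n/\rho)^k$$
*with the following property. For every zero-error scheme for $u$-admissible sets, and every outcome of its coins, there are partial gradients for which the execution without malicious workers has*
$$D+cd\ge pd .$$

*Proof.* Let $\mathcal P$ be the set of the $Q^k$ polynomials of degree less than $k$ over $\mathbb F_Q$. Fix $\mathcal E\subseteq\mathbb F_Q$ with $|\mathcal E|=k(k-1)+u$. The samples are the tuples $a=(a_1,\dots,a_k)\in\mathcal P^k$. There are two kinds of workers.

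- For each $r\in[k]$ and $\psi\in\mathcal P$, there are $u$ *row workers* $(r,\psi)$. They hold the samples with $a_r=\psi$.
- For each $\omega\in\mathcal E$ and $v\in\mathbb F_Q^k$, there is one *column worker* $(\omega,v)$. It holds the samples with $(a_1(\omega),\dots,a_k(\omega))=v$.

Every sample has $uk+|\mathcal E|=\rho$ holders, and every worker holds $p/Q^k$ samples.

Fix the coins. The *transcript* of an input $\mathbf G=(\mathbf g_a)_a$ consists of all messages and all locally computed values in the execution without malicious workers. We show that the transcript determines $\mathbf G$.

Suppose that $\mathbf G$ and $\mathbf G'$ have the same transcript. Fix a sample $b$ and a nonempty set $\mathcal J\subseteq[k]$, and define
$$\mathcal B_{\mathcal J}=\{a: a_r=b_r\text{ for some }r\in\mathcal J\}.$$
Let $\mathcal Y$ consist of the row workers $(r,b_r)$ with $r\in\mathcal J$. Let $\mathcal Z$ consist of the column workers $(\omega,v)$ with $v_r\ne b_r(\omega)$ for all $r\in\mathcal J$. Workers in $\mathcal Y$ hold only samples in $\mathcal B_{\mathcal J}$, and workers in $\mathcal Z$ hold only samples outside it.

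Every sample in $\mathcal B_{\mathcal J}$ has at least $u$ holders in $\mathcal Y$. For $a\notin\mathcal B_{\mathcal J}$, the polynomials $a_r-b_r$ with $r\in\mathcal J$ are nonzero and have at most $k(k-1)$ roots in total. Hence $a$ has at least $u$ holders in $\mathcal Z$. The set $\mathcal S$ of all workers outside $\mathcal Y\cup\mathcal Z$ is therefore $u$-admissible.

Let the true input $\mathbf G''$ agree with $\mathbf G'$ on $\mathcal B_{\mathcal J}$ and with $\mathbf G$ elsewhere. Let the workers in $\mathcal S$ replay the common transcript. Workers in $\mathcal Y$ have the same data as under $\mathbf G'$, and workers in $\mathcal Z$ have the same data as under $\mathbf G$. The three inputs agree on every sample that is computed locally in the transcript. By induction over the rounds, the execution reproduces the transcript.

The output is then the full gradient of both $\mathbf G$ and $\mathbf G''$, which gives
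$$\sum_{a\in\mathcal B_{\mathcal J}}(\mathbf g'_a-\mathbf g_a)=\mathbf 0 .$$
By inclusion–exclusion,
$$\mathbb 1[a=b]=\sum_{\emptyset\ne\mathcal J\subseteq[k]}(-1)^{|\mathcal J|+1}\,\mathbb 1[a\in\mathcal B_{\mathcal J}].$$
Thus $\mathbf g'_b=\mathbf g_b$. Since $b$ was arbitrary, $\mathbf G'=\mathbf G$.

The values received or computed by the main node determine its requests and when it stops. They therefore form a prefix-free code for the $q^{pd}$ inputs. Kraft's inequality gives $\sum_{\mathbf G}q^{-(D+cd)}\le1$, and the claim follows. ∎

Take $u=1$ and $Q\le2k^2$, let $k$ grow, and let $d$, $q$ and $1/\varepsilon$ be polynomial in $p$. Then $\rho=O(\log p)$ and $n=p^{o(1)}$. Even without an attack, a zero-error scheme with $c\le p/2$ makes some worker send $p^{1-o(1)}d$ symbols in the worst case. Under Theorem 1, each worker sends $d+\operatorname{polylog}p$ symbols.

### B. Figures of Merit

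*Replication.* Suppose that each worker is malicious independently with probability $\alpha$, and that every sample has at least $\log(p/\varepsilon)/\log(1/\alpha)$ holders. By a union bound, the malicious set is $1$-admissible except with probability $\varepsilon$. Our scheme then succeeds with probability at least $1-2\varepsilon$. Logarithmic replication thus suffices for every assignment, whereas a guarantee based on $f<\rho$ needs $\rho$ to exceed about $\alpha n$.

*Local computations.* For $f\le s$, we obtain the bound $\lfloor s/u\rfloor$ of [4], [6]. We do not claim that it is optimal for each individual assignment; see [7].

*Communication.* The factor $f+1$ on the initial responses can be avoided. Cut the $d$ coordinates into $n$ blocks and process the blocks in turn, with parameter $\varepsilon/2$, keeping eliminated workers out. There are at most $n+f\le2n$ attempts in total. Each worker then sends at most $2d+2n$ symbols as initial responses, and the overhead is incurred at most $2n$ times.

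Our scheme is interactive even when all workers are honest, and we have not optimized its constants. If $f<\rho$ is guaranteed, the schemes of [5], [6] remain preferable, since they have zero error and interact only after a conflict. It is open how few rounds suffice for arbitrary admissible sets, and whether the dependence of $\kappa$ on $p$ can be reduced to a single logarithm.

## References

[1] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," *ICML*, 2018.

[4] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," *IEEE Trans. Inf. Theory*, vol. 71, no. 4, 2025.

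[5] S. Jain, L. Maßny, C. Hofmeister, E. Yaakobi, and R. Bitar, "Interactive Byzantine-resilient gradient coding for general data assignments," *IEEE ISIT*, 2024.

[6] A. Wüllner, C. Hofmeister, and L. Maßny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[7] A. Rajesh, N. Karamchandani, and V. M. Prabhakaran, "Byzantine-resilient distributed computation via task replication and local computations," *IEEE ITW*, 2025.

[8] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, 2000.

[9] I. Damgård, V. Pastro, N. Smart, and S. Zakarias, "Multiparty computation from somewhat homomorphic encryption," *CRYPTO*, 2012.

[10] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, 1992.

[11] R. Raz, "Quantum information and the PCP theorem," *FOCS*, 2005.

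[12] O. Reingold, G. N. Rothblum, and R. D. Rothblum, "Constant-round interactive proofs for delegating computation," *STOC*, 2016.

[13] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, vol. 10, 1990.

[14] L. Babai, A. Gál, and A. Wigderson, "Superpolynomial lower bounds for monotone span programs," *Combinatorica*, vol. 19, 1999.

[15] A. Gál, "A characterization of span program size and improved lower bounds for monotone span programs," *Comput. Complexity*, vol. 10, 2001.

[16] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

## Appendix

### A. Proof of Theorem 1

By Lemma 3, every attempt that produces no output eliminates a malicious worker. Hence there are at most $f+1\le n$ attempts. Each local computation eliminates at least $u$ malicious workers, so $c\le\lfloor f/u\rfloor$. If $f=0$, the first estimate is correct and passes all checks.

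Lemma 2 holds conditionally on everything that precedes the run. An attempt therefore accepts a wrong estimate with probability at most $2^{-L}\le\varepsilon/n$. A union bound over the attempts gives the error probability.

In one stage, a worker sends $M(2+\nu)$ symbols of $\mathbb K$ in $\nu+1$ rounds and receives $O(\nu)$ symbols. Announcing the dropped buckets takes $O(M)$ bits per phase. An attempt has at most $LR\rho$ stages, so a worker exchanges
$$O(LR\rho M\nu)=O(L\rho^2R^2N^2\nu)$$
symbols in $O(LR\rho\nu)$ rounds. The tournament stays within these bounds, including the announcement of the failed check and of the eliminated workers.

Finally, $R=O(\log p)$ and $N=O(\log\log p)$. By (1) and the minimality of $\mathbb K$, we have $\log|\mathbb K|=O(m+\log(qd)+\log\log p)$. ∎

### B. Proof of Lemma 1

The *error* of a bucket or cell is the pair $(e,e')$, where $e$ is the claimed mass minus the true mass, and $e'$ is the same difference for the moment. The bucket or cell is *false* if $(e,e')\ne(0,0)$. Cells of honest workers are never false.

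An error at level $\ell$ *fits* a string $y\in\{0,1\}^{m-\ell}$ if
$$e'=t_\ell(y)\,e .$$
The zero error fits every string. Multiplying an error by a nonzero scalar does not change which strings it fits.

*Bad events.* We exclude three events. None of them refers to $\mathcal S$, so the bounds also hold under adaptive corruption.

**(B1)** *In some fold $\ell$, for some cell with bit $\sigma$ and some $y\in\{0,1\}^{m-\ell}$, the error does not fit $\sigma y$ before the fold but fits $y$ after it.*

Let $e^0,e^1$ be the errors in the claims for $v^0,v^1$, and put $\Delta^\tau=e^\tau-t_{\ell-1}(\tau y)\,e$. These values are fixed before $r_\ell$ is drawn. The first condition says that $\Delta^\sigma\ne0$. By (3), the second says that $\Delta^0+r_\ell\Delta^1=0$. At most one value of $r_\ell$ satisfies both. A union bound over folds, cells and strings gives probability at most $m\cdot nM\cdot2^m/|\mathbb K|$.

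**(B2)** *In some merge, two of the first $2N$ false cells are sent to the same bucket.* If there are fewer than $2N$ false cells, all of them are considered.

The false cells are fixed before $\pi$ is drawn. The probability is at most $\rho\binom{2N}{2}/M\le2\rho N^2/M$.

**(B3)** *In some merge, a bucket that receives a false cell is not false.*

Given $\pi$, one component of this bucket's error is a nonzero polynomial in $\beta$ of degree at most $nM$. The probability is at most $\rho\cdot M\cdot nM/|\mathbb K|$.

The three bounds add up to $\eta$. From now on, assume that none of these events occurs and that all checks of the phase pass.

*False claims persist.* A cell that is false after the split is still false at the merge. Indeed, folds do not change the mass error. If the mass error is zero, then the nonzero error fits no string, and since (B1) does not occur, this remains true after each fold.

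By the check in the split, the error of a bucket is the sum of the errors of its cells. Hence every false bucket has a cell that is false at the following merge.

*Case 1: some merge has at least $2N$ false cells.* Since (B2) and (B3) do not occur, this merge produces at least $2N$ false buckets. They yield at least $2N$ false cells at the next merge, and so on. At least $2N$ buckets are false after stage $\rho$.

*Case 2: every merge has fewer than $2N$ false cells.* Then distinct false cells always go to distinct buckets. After a merge, each false bucket contains exactly one false cell, and its error is a nonzero multiple of that cell's error.

Define the *children* of a false bucket as the buckets that receive its false cells in the next merge. Every false bucket has at least one child, and no bucket has two parents. The $X$ initial false buckets are therefore the roots of disjoint trees of depth $\rho$. We claim that each tree has at least two leaves.

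Otherwise, some tree is a path. In stage $a$, the bucket $b$ on this path has exactly one cell $(b,j_a)$ that is false at the merge, so $j_a\in\mathcal S$. Its other cells were not false after the split, because false cells persist. Hence $(b,j_a)$ inherits the entire error of $b$ at the split.

Put $y=\langle j_1\rangle\cdots\langle j_\rho\rangle$. By (2), $t_0(y)=0$. By the reset and (4), the root has an error $(e,e)$ with $e\ne0$, which does not fit $y$. Along the path:

- splits leave the error unchanged;
- merges multiply it by a nonzero scalar;
- fold $\ell$ is applied to a cell whose bit $\sigma$ is the $\ell$-th bit of $y$.

Since (B1) does not occur, induction on $\ell$ shows that the error at level $\ell$ does not fit $y_{>\ell}$. At level $m$, this means $e'\ne t_me$. However, (4) and the tag check together give $e'=t_me$. This contradiction proves the claim, so at least $2X$ buckets are false after stage $\rho$.

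In both cases, every bucket satisfies $e'=t_me$ after the tag check. Every false bucket therefore has $e\ne0$, that is, an incorrect claimed mass. ∎

### C. Proof of Lemma 2

The initial mass error of bucket $1$ is $(1,\xi,\dots,\xi^{d-1})(\widehat{\mathbf g}-\mathbf g)$. It vanishes with probability less than $d/|\mathbb K|$. By (1) and the choice of $M$,
$$\frac d{|\mathbb K|}+R\eta\le\frac18+\frac18 .$$
Exclude this event and the exceptions of Lemma 1 in all $R$ phases, and suppose that no check has failed. After the first $R_0$ phases, at least $\min\{2^{R_0},2N\}\ge N$ buckets have an incorrect mass.

A later phase that starts with at least $N$ such buckets has at least $2N$ of them before Step 4. Fix $2N$ of these. By Hoeffding's inequality, more than $N$ of them are dropped with probability at most $\exp(-N/4)$. Over the $R_1$ phases, this adds up to at most $1/8$. Outside this event, at least $N$ buckets have an incorrect mass at the end.

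Each live sample is dropped with probability $1/4$ in each of the last $R_1$ phases, regardless of the past. Hence some sample is still live at the end with probability at most $p(3/4)^{R_1}\le1/8$.

If no sample is live, all true masses are zero, and an incorrect claimed mass fails the final check. The excluded events have total probability at most $1/2$. ∎

### D. Proof of Lemma 3

Fix the coins of the current run. Every report of worker $j$ is a claimed value of a public linear form in the fingerprints $\gamma_i$ of its own samples. The same holds for the fingerprint of its initial response.

Every check requires a public linear combination of these values to vanish, and correct values pass it for every $(\gamma_i)_i\in\mathbb K^p$. Collect the terms of the failed check by worker. For each active worker $j$, this gives public coefficients $\lambda_j(i)$, which vanish if $j\notin\mathcal H_i$, and a claimed value $\alpha_j$ of $\sum_i\lambda_j(i)\gamma_i$. They satisfy
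$$\sum_j\lambda_j(i)=0\ \text{ for all } i,\qquad\sum_j\alpha_j\ne0 .$$
The claims of honest workers are correct.

The main node halves the set of samples and asks each active worker for its sum over the first half. It obtains a claim for the second half by subtraction. For at least one half, the claims have a nonzero total, and the search continues there.

After at most $\lceil\log p\rceil$ steps, the search reaches a sample $i$ and claims $\alpha_j$ for $\lambda_j(i)\gamma_i$ with $\sum_j\alpha_j\ne0$. Each active holder $j$ of sample $i$ is now asked for $\gamma_i$ and states a value $\tilde\gamma_j$. Put $\tilde\gamma_j=0$ for the other active workers. There are three cases.

1. Some worker has $\alpha_j\ne\lambda_j(i)\tilde\gamma_j$. Such a worker is malicious, and the main node eliminates one of them.

   If this case does not apply, the holders cannot all state the same value $\tilde\gamma$, since that would give $\sum_j\alpha_j=\tilde\gamma\sum_j\lambda_j(i)=0$.

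2. Otherwise, suppose that some value is stated by fewer than $u$ holders. It is wrong, because at least $u$ active holders are honest. The main node eliminates the holders who stated it.

3. Otherwise, at least two values are each stated by at least $u$ holders. The main node computes $\mathbf g_i$ locally, derives $\gamma_i$, and eliminates all holders who stated a wrong value. There are at least $u$ of them.

In each case, between $1$ and $\rho$ workers are eliminated, and all of them are malicious. ∎
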